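# A Short Proof of the Approximation Guarantee for Group-Level Location Promotion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-level location promotion asks for $K$ groups of users whose seeding draws the most visitors to a location. The GLP algorithm of Wu et al. selects them greedily by one-hop influence. Their main theorem gives it the ratio $\big(1-\Theta(\frac{1}{\Delta l^{\tau}\log^2 n-1})\big)(1-\frac1e)$ against the multi-hop optimum, where $n$ is the number of users and $\Delta l^{-\tau}$ is the scale of the moving probability.

We give a short, self-contained proof from two counting inequalities. We assume the scaling of group sizes and edge weights used in the original proof. We also apply its rule against recounting shared members to every pair of consecutive hops. Under these hypotheses the argument yields more: for all sufficiently large $n$ and every $K$, the ratio exceeds $1-\frac1e$ by a positive constant.

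## 1 INTRODUCTION

Promoting a location through a social network is a form of influence maximization (IM) [2] in which a convinced user must also travel. Wu et al. [1] study it on a graph whose nodes are overlapping groups of users with similar mobility. Their algorithm, GLP, looks only one hop ahead of the seeds. Their main guarantee, Theorem 5.5 of [1], says that this costs almost nothing compared with the usual greedy ratio $1-1/e$.

The argument in [1] has four steps. It checks monotonicity and submodularity, bounds by inclusion–exclusion the influence returning to one seed at the second hop, extends that estimate to later hops by a geometric series, and applies the classical greedy theorem [3]. It does not estimate the later influence on the other groups, which can be larger by a factor of order $\log n$ (Example 5.1).

We replace these steps with two observations.

**(1) All later hops can be counted at once.** Influence arriving after the first hop has crossed a social tie in one of its last two steps. Since social ties between groups are weak, such influence is a small fraction of the total spread.

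**(2) Each selected group speeds up the greedy algorithm.** A seed keeps a constant share of its value whatever the other seeds are, because they cannot saturate its own group. This gives the greedy recursion a constant surplus, which pays for the loss in (1).

The surplus is what makes the proof short, since a crude estimate of the later hops is then enough. Our contributions are as follows.

1. We prove Theorem 5.5 of [1], at its stated rate and for every $K$, without using any lemma of [1] or any theorem on submodular functions. The hypotheses, which [1] leaves implicit, are set out in Section 3.
2. Under the same hypotheses, we show that the error term can be dropped for large $n$.
3. We derive the other guarantee of [1], on the benefit of seeding groups rather than individuals when influences are of a common order, from one elementary inequality.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the proofs. Section 5 gives two examples, which the proofs do not use, and Section 6 concludes.

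## 2 RELATED WORK

**(1) Group-based and hop-based influence maximization.** Kempe et al. [2] brought the greedy analysis of Nemhauser et al. [3] to IM, and Eftekhar et al. [4] studied the seeding of groups. The model and algorithm considered here are those of [1]. For the independent cascade model, Tang et al. [5, Theorem 4] show that if a hop-limited spread is always at least a fraction $\theta$ of the true spread, then greedy selection on it has ratio $\theta(1-1/e)$. The last step of our proof is the same comparison. With the constant $1-1/e$, however, that comparison does not reach the rate stated in [1].

**(2) Greedy selection under bounded curvature.** Conforti and Cornuéjols [6] proved the sharp greedy ratio $(1-e^{-\kappa})/\kappa$ for monotone submodular functions of curvature $\kappa$. Their proof, like its extension by Bian et al. [7], compares a family of linear programs indexed by the intersection of the greedy and optimal sets. Observation (2) is a curvature bound, and the idea of evaluating the union of the two sets in two ways comes from [6] (see also [7, Lemma 1]). We bound each earlier greedy gain from below by the current one. This gives up the sharp constant, but the intersection drops out and no linear program is needed.

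## 3 PROBLEM FORMULATION

There are $n\ge3$ users and a set $\mathcal G$ of groups. Group $v$ has size $N_v>0$, and seeding it influences a fraction $\phi_v$ of its members. Influence entering $v$ from another group is multiplied, through propagation inside $v$, by a factor $\lambda_v\ge 1$. In [1], $\lambda_v=1/(1-\rho_vP_v)$.

The edge from $u$ to $v\ne u$ has a *social* part $B'_{uv}\ge0$, due to friendships, and an *overlap* part $B''_{uv}\ge0$, due to shared members. Put
$$a_{uv}=\lambda_vB'_{uv}/N_v,\qquad b_{uv}=\lambda_vB''_{uv}/N_v,\qquad a_{vv}=b_{vv}=0 .$$

**Definition 3.1 (One-hop influence [1]).** A seed $s$ influences a fraction $I(s,v)\in[0,1]$ of group $v$, where $I(s,s)=\phi_s$ and $I(s,v)=\phi_s(a_{sv}+b_{sv})$ for $v\neq s$. The one-hop influence of $S\subseteq\mathcal G$ is
$$M(S)=\sum_{v}N_v\Big(1-\prod_{s\in S}\big(1-I(s,v)\big)\Big).$$

Write $M(g|S)=M(S\cup\{g\})-M(S)$. Given $1\le K\le|\mathcal G|$, GLP starts from $S_0=\emptyset$. It forms $S_{k+1}$ by adding a group $g\notin S_k$ that maximizes $M(g|S_k)$, and it returns $S_K$.

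**Assumption 3.2 (Scaling).** Let $L=\log n$ and $D=\Delta l^\tau\ge1$. With constants independent of $n$, $D$, $K$ and the groups,
$$|\mathcal G|=O(L),\quad N_v=\Omega\Big(\frac nL\Big),\quad \lambda_v=O(1),\quad B'_{uv}=O\Big(\frac{n}{DL^3}\Big),\quad B''_{uv}=O\Big(\frac n{L^2}\Big).$$

These are the orders that [1] substitutes into its Eqn. (19), and we need only one side of each. The condition $D\ge1$ says that a moving probability is at most one.

**Definition 3.3 (Multi-hop spread).** For a seed set $S$, let $y_h(v)\ge0$ and $z_h(v)\ge0$ be the fractions of $v$ newly influenced at hop $h$ through social parts and through overlap parts, respectively. Hop 0 is the seeding: $y_0(v)=\phi_v$ for $v\in S$, $y_0(v)=0$ otherwise, and $z_0=0$. We allow any diffusion in which hops 0 and 1 together influence $M(S)$ users and, for all $h\ge0$,
$$y_{h+1}(v)\le\sum_u\big(y_h(u)+z_h(u)\big)a_{uv},\qquad z_{h+1}(v)\le\sum_u y_h(u)\,b_{uv}.\tag{1}$$
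Its spread is the total number of influenced users,
$$\sigma(S)=\sum_{h\ge0}\sum_vN_v\big(y_h(v)+z_h(v)\big)\le n .$$

The inequalities in (1) leave room for any discount for members who are reached twice, and for any limit on the number of hops. In particular, they allow $\sigma=M$.

In (1), an overlap step never directly follows another. Such a step reports the same people under another group's name. This rule is our explicit form of the accounting in [1], which writes it out only for a round trip $s\to v\to s$. For that trip, (1) gives the weight
$$(a_{sv}+b_{sv})(a_{vs}+b_{vs})-b_{sv}b_{vs},$$
exactly as in Eqn. (19) of [1]. If overlap steps could be chained freely, the theorem of [1] would be false (Example 5.2).

The goal is to compare $\sigma(S_K)$ with $\sigma(S_K^{opt})=\max_{|T|=K}\sigma(T)$.

## 4 PERFORMANCE OF GROUP-LEVEL PROMOTION

Section 4.1 bounds the later hops, Section 4.2 analyzes the selection, and Section 4.3 combines the two. Section 4.4 treats the benefit of group seeding. We use three parameters:
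$$\alpha=\max_u\sum_v\frac{N_va_{uv}}{N_u},\qquad \beta=\max_u\sum_v\frac{N_vb_{uv}}{N_u},\qquad r=\min_v\prod_{s\ne v}\big(1-I(s,v)\big).$$
Thus $\alpha$ and $\beta$ bound the influence passed on per user through social and overlap parts. A fraction at least $r$ of each group escapes the one-hop influence of all the other groups.

### 4.1 Influence Beyond the First Hop

**Lemma 4.1.** *Let $\delta=\alpha(1+\beta)$. Every seed set $S$ satisfies $(1-\delta)\,\sigma(S)\le M(S)\le\sigma(S)$.*

*Proof.* Let $Y_h=\sum_vN_vy_h(v)$ and $Z_h=\sum_vN_vz_h(v)$. Multiplying (1) by $N_v$ and summing over $v$ gives $Y_{h+1}\le\alpha(Y_h+Z_h)$ and $Z_{h+1}\le\beta Y_h$. Hence
$$0\le\sigma(S)-M(S)=\sum_{h\ge2}(Y_h+Z_h)\le(1+\beta)\sum_{h\ge1}Y_h\le(1+\beta)\,\alpha\,\sigma(S).\qquad\square$$

### 4.2 Seed Group Selection

**Lemma 4.2.** *Let $c=r/(1+\alpha+\beta)\in[0,1]$. Every set $T$ of $K$ groups satisfies $M(S_K)\ge(1-e^{-1-c/4})\,M(T)$.*

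*Proof.* For $g\notin S$, Definition 3.1 gives
$$M(g|S)=\sum_vN_v\,I(g,v)\prod_{s\in S}\big(1-I(s,v)\big),$$
which does not increase as $S$ grows. The term $v=g$ is at least $r\phi_gN_g$, while $M(\{g\})\le(1+\alpha+\beta)\phi_gN_g$. Therefore
$$M(g|S)\ge c\,M(\{g\}).\tag{2}$$

Fix $0\le k<K$, and let $d=M(S_{k+1})-M(S_k)$ and $j=|S_k\setminus T|$. We build $S_k\cup T$ in two ways, one group at a time.

- Starting from $S_k$, we add $K-k+j$ groups. Each gains at most $d$, by the greedy choice.
- Starting from $T$, we add $j$ groups $s\in S_k$. Each was preferred, at an earlier iteration, to the group that now gains $d$, so $M(\{s\})\ge d$. By (2), each gains at least $cd$.

Thus
$$M(T)+jcd\le M(S_k\cup T)\le M(S_k)+(K-k+j)\,d .$$
Since $j\le k$ and $c\le 1$, the gap $\Gamma_k=M(T)-M(S_k)$ satisfies $\Gamma_k\le(K-ck)\,d$. As $d=\Gamma_k-\Gamma_{k+1}$, this reads
$$\Gamma_{k+1}\le\Big(1-\frac1{K-ck}\Big)\Gamma_k ,$$
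and the factor is nonnegative. If $K=1$, then $\Gamma_1\le0$ and we are done. If $K\ge2$, then
$$\sum_{k=0}^{K-1}\frac1{K-ck}\ge\sum_{k=0}^{K-1}\Big(\frac1K+\frac{ck}{K^2}\Big)=1+\frac{c(K-1)}{2K}\ge1+\frac c4 ,$$
and $1-x\le e^{-x}$ gives $\Gamma_K\le e^{-1-c/4}M(T)$. $\square$

### 4.3 Approximation Ratio

**Theorem 4.3.** *Under Assumption 3.2, there are constants $C,\eta,n_0>0$, depending only on the constants in that assumption, such that for every $K$ and every spread $\sigma$ as in Definition 3.3,*
$$\sigma(S_K)\ge\Big(1-\frac{C}{\Delta l^\tau\log^2n-1}\Big)\Big(1-\frac1e\Big)\sigma(S_K^{opt}).\tag{3}$$
*Moreover, if $n\ge n_0$, then $\sigma(S_K)\ge(1-\frac1e+\eta)\,\sigma(S_K^{opt})$.*

Inequality (3) is Theorem 5.5 of [1].

*Proof.* By Lemmas 4.1 and 4.2,
$$\sigma(S_K)\ge M(S_K)\ge(1-e^{-1-c/4})\,M(S_K^{opt})\ge(1-e^{-1-c/4})(1-\delta)\,\sigma(S_K^{opt}).\tag{4}$$
Assumption 3.2 gives $\alpha=O(1/(DL))$ and $\beta=O(1)$, so $\delta=O(1/(DL))$. It also gives $I(s,v)=O(1/L)$ for $s\ne v$. For large $n$ we therefore have $r\ge(1-O(1/L))^{O(L)}=\Omega(1)$, and so $c=\Omega(1)$. Since $\delta\to0$, (4) yields the second claim, and hence (3) for $n\ge n_0$.

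For $n<n_0$, $L$ is bounded, so $\delta=O(1/(DL^2))$. Then (3) follows from (4), which remains valid with $c$ replaced by $0$. $\square$

The diffusion enters only through Lemma 4.1. The conclusion for large $n$ therefore holds for any notion of spread with $(1-o(1))\sigma\le M\le\sigma$ uniformly over seed sets. This includes every diffusion rule for which the multi-hop estimate asserted in [1] is valid.

### 4.4 Benefit of Seeding Groups

In [1], spending the budget of a seed group $s$ on individuals replaces $I(s,v)$ by $I(s,v)/F_s$, where $F_s$ is the gain of that group. Let $M^{ind}(S)$ be the resulting one-hop influence. The next statement is Theorem 5.8 of [1]. It does not use Assumption 3.2.

**Proposition 4.4.** *Let $|S|=K$. Suppose that $I(s,v)=\Theta(I)$ and $F_s=\Theta(F)$ uniformly over $s\in S$ and $v\in\mathcal G$, and that $I$, $I/F$ and all $I(s,v)/F_s$ lie in $(0,1]$. Then*
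$$\frac{M(S)}{M^{ind}(S)}=\Theta\Big(\frac{\min\{1,KI\}}{\min\{1,KI/F\}}\Big)=\Theta\Big(\frac{1-(1-I)^K}{1-(1-I/F)^K}\Big).$$

*Proof.* For $x_1,\dots,x_K\in[0,1]$ with sum $x$,
$$(1-1/e)\min\{1,x\}\le1-e^{-x}\le1-\prod_i(1-x_i)\le\min\{1,x\}.$$
Applying this to each term of $M(S)$ and $M^{ind}(S)$ gives the first equality. Applying it with all $x_i=I$, and then with all $x_i=I/F$, gives the second. $\square$

## 5 EXAMPLES

Both examples are group-level graphs with $\Theta(L)$ groups of equal size $N$, and both satisfy Assumption 3.2. As in [1], incoming influence is discounted by the uninfluenced fraction of its target, and contributions $x_i$ to one group combine as $1-\prod_i(1-x_i)$.

**Example 5.1 (The order of $\delta$ cannot be improved).** Take $m$ groups with $\phi_v=1/2$, and let $a_{uv}=a=1/(Dm^2)$ and $b_{uv}=b=1/(2m)$ for $u\ne v$. A single seed has one-hop influence $\Theta(N)$.

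At the second hop, every group receives $\Theta(m)$ contributions of order $a^2+2ab$. It thus gains a fraction $\Theta(1/(DL^2))$, which is the estimate obtained in [1] for the seed group. Summed over all $m$ groups, the second hop is a fraction $\Theta(1/(DL))$ of the one-hop influence. So (3) cannot be obtained by multiplying $1-1/e$ by a uniform lower bound on $M/\sigma$.

**Example 5.2 (Overlap steps cannot be chained freely).** Let $K=1$, and take two blocks $U$ and $W$ of $\ell$ groups each. Let $a_{uv}+b_{uv}=0.9/\ell$ for distinct $u,v\in W$, and $0.01/\ell$ for all other distinct pairs, with $a_{uv}=O(1/(DL^2))$. Let $\phi_v=0.2$ on $U$ and $\phi_v=0.1$ on $W$. The one-hop influence of a seed is $(0.204+o(1))N$ in $U$ and $(0.191+o(1))N$ in $W$, so GLP selects a group in $U$.

Now suppose that the full edge weight applies at every hop, with or without immediate returns. The selected seed reaches at most
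$$0.2\Big(1+\frac{0.02}{1-0.91}\Big)N<0.25N$$
users. For a seed in $W$, each other group has influenced fraction $O(1/\ell)$ during the first four hops. Discounts and excluded returns therefore cost only a factor $1-o(1)$, and for large $n$ this seed reaches at least
$$\big(0.1\,(1+0.9+\dots+0.9^4)-o(1)\big)N>0.4N$$
users. The ratio of GLP is then below $0.625<1-1/e$.

## 6 CONCLUSION

Under the scaling of [1] and the overlap rule of Definition 3.3, the approximation guarantee of GLP follows from two inequalities. The first shows that the hops ignored by GLP carry a fraction $O(1/(\Delta l^\tau\log n))$ of the spread. The second shows that, on large networks, greedy selection beats $1-1/e$ by a constant. Together they give the stated ratio and remove its error term for large $n$.
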